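\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\title{A Sharp Bahadur Representation for the Pooled Quantile Estimator without Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The pooled quantile estimator is the sample quantile of all $N=RL$ outputs from $R$ independent simulation runs of length $L$. Zhang, Wang and Xie bounded its Bahadur remainder by $O(N^{-3/4}\log L)$ under exponential $\phi$-mixing and $R=o(L)$. We remove the restriction on $R$ and replace mixing by a variance bound that involves only pairs of outputs. Under this bound, the worst-case mean absolute remainder has exact order $N^{-3/4}\log(e+L/R^3)$. Thus about $L^{1/3}$ parallel runs are necessary and sufficient to guarantee the order attained by independent data. We also obtain bias bounds that separate pooling from averaging, a sharp condition on $R$ for asymptotic normality and, under the original mixing assumption, the optimal almost sure rate for all $R$ and $L$.
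\end{abstract}

\section{Introduction}

Quantiles of steady-state simulation output are standard measures of risk. When a decision is due at a fixed time, the length of each simulation run is limited, and additional processors can only supply additional runs. How best to use them is one of the questions raised by Nelson \cite{nelson}. One may average the sample quantiles of the runs, or pool all outputs and compute a single sample quantile.

Zhang, Wang and Xie \cite{zwx} analyzed the pooled estimator for $R$ runs of length $L$ by adapting the method of Sen \cite{sen}. With $N=RL$, they showed that its error is an average of centered indicators plus a remainder that is $O(N^{-3/4}\log L)$ almost surely, and they deduced asymptotic normality. Their theory requires $R=o(L)$, which excludes a large number of short runs. It also requires exponential $\phi$-mixing, which fails for the Gaussian AR(1) process and the M/M/1 queue. They list weaker dependence conditions, such as those of Wu \cite{wu}, as a topic for further work.

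In this paper we ask how far independence between runs can take the place of mixing within a run. We assume only a bound on the variance of the number of outputs that a run places in an interval. Our results are the following.
\begin{itemize}
\item We prove a finite-sample Bahadur representation for all $R$ and $L$ (Theorem~\ref{thm:main}). If the variance of each count is at most a constant times its mean, the remainder and the bias are of order at most $N^{-3/4}\log(e+L/R^3)$. Weaker variance bounds are also covered, including those implied by Wu's geometric-moment contraction.
\item We show that this order is attained, for all $R$ and $L$ with $N$ large, by stationary pairwise independent outputs (Theorem~\ref{thm:lower}). Over this class, the worst-case bias of the average of sample quantiles has exact order $L^{-3/4}\log L$, whatever the value of $R$.
\item We show that the pooled estimator is asymptotically normal when $L=o(R)$, even if a single run obeys no central limit theorem, and that this condition cannot be weakened (Theorem~\ref{thm:clt}).
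\item Under the mixing assumption of \cite{zwx}, we improve the almost sure factor $\log L$ to $(\log\log N)^{3/4}$, simultaneously for all $R$ and $L$. A fourth-moment bound without mixing already gives $(\log N)^{3/4+\varepsilon}$ (Theorem~\ref{thm:as}).
\end{itemize}

\section{The pooled quantile estimator under a variance condition}
\label{sec:setup}

Let $\{X_{ji};i\ge1\}$, $j=1,2,\ldots$, be independent copies of a strictly stationary sequence. Let $X$ denote a single output and $F$ its cumulative distribution function (CDF), and write $F(I)=\PP(X\in I)$ for an interval $I$. Fix $0<\alpha<1$ and put $\xi=F^{-1}(\alpha)$. The pooled empirical CDF and the pooled quantile estimator are
\[
F_N(x)=\frac1N\sum_{j=1}^R\sum_{i=1}^L\I(X_{ji}\le x),\qquad
\hat\xi=\inf\{x:F_N(x)\ge\alpha\}=X_{(\lceil N\alpha\rceil)}.
\]
The average quantile estimator $\hat\xi^{(A)}$ is the mean of the $R$ sample quantiles of the individual runs. With $f=F'$, we study the Bahadur remainder and the local oscillation,
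\[
\Delta=\hat\xi-\xi-\frac{\alpha-F_N(\xi)}{f(\xi)},\qquad
\omega(t)=\sup_{|x-\xi|\le t}\big|[F_N(x)-F_N(\xi)]-[F(x)-F(\xi)]\big|.
\]

For independent data, the representation is due to Bahadur \cite{bahadur}. Kiefer \cite{kiefer} proved that $N^{3/4}\Delta$ has a nondegenerate limit law and that the exact almost sure order of $\Delta$ is $(\log\log N/N)^{3/4}$. For one dependent path, rates are known under mixing \cite{sen,babu,wendler,yang}, for linear processes and iterated random functions \cite{wu}, and under association \cite{douge}. These hypotheses all constrain the joint law of arbitrarily many outputs. The weaker conclusion $\Delta=o_p(N^{-1/2})$ can be obtained from variance bounds by the argument of Ghosh \cite{ghosh}; see \cite{glynn,zhai} for recent first-order results for one path. For independent groups of observations, first-order theory is given in \cite{noonan,yomakou}, and a confidence interval procedure based on replications in \cite{lolos}. Chiang and Wu \cite{chiang} derive bias expansions for panel quantile regression under regularity conditions on the joint law over time. To our knowledge, the order of $\Delta$ under conditions on pairs alone has not been determined, even for $R=1$.

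We work with Assumptions~\ref{a:var}--\ref{a:tail}, where $p\in(1,4/3)$ is fixed.

\begin{assumption}\label{a:var}
There are $\gamma\in(0,1]$ and $\kappa\ge1$ such that, for every interval $I$, bounded or not,
\[
\Var\Big(\sum_{i=1}^L\I(X_{1i}\in I)\Big)\le\kappa L\,F(I)^\gamma .
\]
\end{assumption}

\begin{assumption}\label{a:dens}
For some $t_*>0$, the derivative $f$ exists and is positive and Lipschitz on $[\xi-t_*,\xi+t_*]$.
\end{assumption}

\begin{assumption}\label{a:tail}
$\int_0^\infty t^{p-1}\PP(|X-\xi|\ge t)^\gamma\,dt<\infty$.
\end{assumption}

Assumption~\ref{a:dens} follows from the smoothness conditions of \cite{zwx}. Assumption~\ref{a:tail} is needed only for moments of $\Delta$, and for $\gamma=1$ it says that $\E|X|^p<\infty$.

Assumption~\ref{a:var} depends only on bivariate marginals. Let $\rho_k$ and $c_k$ be the suprema over intervals $I$ of the absolute correlation and the absolute covariance of $\I(X_{11}\in I)$ and $\I(X_{1,1+k}\in I)$. Expanding the variance gives the following sufficient conditions.
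\begin{enumerate}
\item If $\sum_k\rho_k<\infty$, we may take $\gamma=1$ and $\kappa=1+2\sum_k\rho_k$. This covers pairwise independence. It also covers the mixing assumption of \cite{zwx}, because $\rho_k\le2\phi(k)^{1/2}$ \cite{bradley}.
\item If $c_k=O(k^{-b})$ with $b>1$, then $\sum_k\min\{F(I),c_k\}=O(F(I)^{1-1/b})$. We may take $\gamma=1-1/b$, with $\kappa$ free of $L$.
\item Under geometric-moment contraction \cite{wu}, $X_{1,1+k}$ has a copy $X'$ that is independent of $X_{11}$, and some moment of $|X_{1,1+k}-X'|$ decays geometrically. If $F$ has a bounded density, then $c_k\le\PP(|X_{1,1+k}-X'|>t)+4t\sup f$ for all $t>0$. Hence $c_k$ decays geometrically, and every $\gamma<1$ is allowed.
\end{enumerate}
In Theorem~\ref{thm:main}, $\kappa$ may also grow with $L$. This allows long memory, and the choice $\gamma=1$, $\kappa=L$ allows arbitrary dependence within a run.

\section{The representation of the pooled quantile estimator and its sharpness}
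\label{sec:main}

We first bound the remainder in Theorem~\ref{thm:main} and prove a matching lower bound in Theorem~\ref{thm:lower}. Theorems~\ref{thm:clt} and~\ref{thm:as} then treat the limit distribution and almost sure rates. The lemmas are proved in the Appendix. Constants $c,C>0$ may change from line to line.

Define the effective sample size $n=N/\kappa$ and the rate
\begin{equation}\label{eq:rate}
r=n^{-1/2-\gamma/4}\,\psi_\gamma\Big(\frac{n^{\gamma/4}}{R}\Big),\qquad
\psi_\gamma(a)=\begin{cases}\log(e+a),&\gamma=1,\\ (1+a)^{(1-\gamma)/(3-\gamma)},&\gamma<1.\end{cases}
\end{equation}
For $\gamma=1$, $r$ is within absolute constant factors of $(\kappa/N)^{3/4}\log\{e+L/(\kappa R^3)\}$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:var} and~\ref{a:dens}, there is a constant $C$, depending only on $F,t_*,\alpha,\gamma,p$, such that for all $R,L$ with $n\ge1$,
\begin{align}
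\|\omega(t)\|_2&\le Ct^{\gamma/2}n^{-1/2}\,\psi_\gamma\big(t^{1-\gamma/2}n^{1/2}/R\big),&&0<t\le t_*,\label{eq:osc}\\
\PP(|\Delta|>yr)&\le C(y^{-p}+n^{-1}),&&y>0.\label{eq:prob}
\end{align}
If Assumption~\ref{a:tail} also holds, then
\begin{equation}\label{eq:Lp}
|\E\hat\xi-\xi|\le\|\Delta\|_p\le Cr.
\end{equation}
\end{theorem}

\begin{proof}
We use the elementary inequality
\begin{equation}\label{eq:psi}
\psi_\gamma(\lambda a)\le\lambda^{(1-\gamma)/(3-\gamma)}(1+\log\lambda)\psi_\gamma(a),\qquad\lambda\ge1.
\end{equation}
Let $f_*$ be the maximum of $f$ on $[\xi-t_*,\xi+t_*]$. For $s\in[0,1]$ put $I_s=(\xi-t,\xi-t+2ts]$ and
\[
Z_j(s)=\frac{n^{1/2}}{(2f_*t)^{\gamma/2}N}\sum_{i=1}^L\{\I(X_{ji}\in I_s)-F(I_s)\}.
\]
By Assumption~\ref{a:var} and independence of the runs, the variance hypothesis of Lemma~\ref{lem:chain} holds. Since counts are nonnegative, its other hypothesis holds with $a=(2f_*t)^{1-\gamma/2}n^{1/2}/R$. The lemma and \eqref{eq:psi} give \eqref{eq:osc}.

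Next let $D=|\hat\xi-\xi|$. We have $\{\hat\xi>\xi+t\}=\{F_N(\xi+t)<\alpha\}$ and $\{\hat\xi\le\xi-t\}=\{F_N(\xi-t)\ge\alpha\}$, and $|F(\xi\pm t)-\alpha|\ge c\min(t,1)$. Apply Chebyshev's inequality, using Assumption~\ref{a:var} for $(\xi+t,\infty)$ and $(-\infty,\xi-t]$, and take a left limit in $t$. This gives
\begin{equation}\label{eq:tail}
\PP(D\ge t)\le\frac{C\,\PP(|X-\xi|\ge t)^\gamma}{n\min(t,1)^2},\qquad t>0.
\end{equation}
If $D<t\le t_*$, the inequalities $F_N(\hat\xi-)\le\alpha\le F_N(\hat\xi)$ imply $|F(\hat\xi)-\alpha+F_N(\xi)-\alpha|\le\omega(t)$, whether or not there are ties. By Assumption~\ref{a:dens},
\begin{equation}\label{eq:invert}
|\Delta|\le C\{\omega(t)+D^2\}\qquad\text{on }\{D<t\},\quad t\le t_*.
\end{equation}

Let $t_m=\min(2^mn^{-1/2},t_*)$. The event $A=\{D<t_*\}$ is the union of $A_0=\{D<t_0\}$ and the events $A_m=\{2^{m-1}n^{-1/2}\le D<t_m\}$, $m\ge1$. By \eqref{eq:tail}, $\PP(A_m)\le C4^{-m}$. Since
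\[
\frac\gamma2+\Big(1-\frac\gamma2\Big)\frac{1-\gamma}{3-\gamma}=\frac1{3-\gamma}\le\frac12,
\]
\eqref{eq:osc} and \eqref{eq:psi} give $\|\omega(t_m)\|_2\le C(1+m)2^{m/2}r$. By H\"older's inequality and $p<4/3$,
\[
\sum_{m\ge0}\|\omega(t_m)\I(A_m)\|_p\le Cr\sum_{m\ge0}(1+m)2^{m/2}4^{-m(1/p-1/2)}\le Cr.
\]
Since $p>1$, \eqref{eq:tail} also gives $\E[D^{2p}\I(A)]\le Cn^{-1}\int_0^{t_*}t^{2p-3}dt\le C/n$. Now $n^{-1/p}\le n^{-3/4}\le r$, so \eqref{eq:invert} yields $\|\Delta\I(A)\|_p\le Cr$. Together with $\PP(A^c)\le C/n$, this proves \eqref{eq:prob}.

Finally, $|\Delta|\le D+1/f(\xi)$. Under Assumption~\ref{a:tail}, integrating \eqref{eq:tail} gives $\E[|\Delta|^p\I(A^c)]\le C/n\le Cr^p$. Since $\E\Delta=\E\hat\xi-\xi$, \eqref{eq:Lp} follows.
\end{proof}

We now show that the factor $\log(e+L/R^3)$ is necessary. Let $\mathcal P$ be the class of strictly stationary, pairwise independent sequences that are marginally uniform on $(0,1)$. Its members satisfy all three assumptions with $\gamma=\kappa=1$, for every $L$.

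\begin{theorem}\label{thm:lower}
Let $r_*=N^{-3/4}\log(e+L/R^3)$. There are $c,C>0$, depending only on $\alpha$, with the following properties.
\begin{enumerate}
\item[(a)] For all $R,L$ with $N\ge C$,
\[
cr_*\le\sup_{\mathcal P}\E|\Delta|\le Cr_*\qquad\text{and}\qquad\sup_{\mathcal P}\PP(|\Delta|\ge cr_*)\ge c.
\]
\item[(b)] For all $R,L$ with $L\ge CR^3$, we have $cr_*\le\sup_{\mathcal P}|\E\hat\xi-\xi|\le Cr_*$.
\end{enumerate}
\end{theorem}

The proof uses the harmonic profile from Menshov's example for orthogonal series \cite{kashin}. Narayanan \cite{narayanan} constructed a pairwise independent random walk with a large maximum by shifting this profile at random and cancelling the resulting correlations through a mixture that includes balanced blocks. We borrow this scheme. Here a large maximum is not enough, because the pooled quantile must fall at the peak although the other runs are independent of its location. To arrange this, we make almost all blocks of outputs stratified. One rare block then both creates the peak and moves the quantile onto it.

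\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main}. Put $\Lambda=N^{1/4}/R=(L/R^3)^{1/4}$, so that $r=N^{-3/4}\log(e+\Lambda)$ is comparable to $r_*$. We will use the bound
\begin{equation}\label{eq:54}
\sup_{\mathcal P}\|\Delta\|_{5/4}\le Cr.
\end{equation}
We prove (b) first. Fix $\varepsilon\in(0,1)$, to be chosen at the end. Limits are taken along an arbitrary sequence of pairs $(R,L)$ with $\Lambda\to\infty$. The symbols $O$ and $o$ may depend on $\varepsilon$, whereas $c$ and $C$ depend only on $\alpha$.

\medskip\noindent\emph{Step 1: a partition.} Set $\eta=\sqrt{\alpha(1-\alpha)}/10$ and
\[
K=\lfloor\Lambda^{1/5}\rfloor,\qquad B=\lfloor L/K^3\rfloor,\qquad\delta=(\varepsilon N)^{-1/2},\qquad h=B^{-1}\lfloor B\eta\delta/K\rfloor.
\]
Since $N\ge L\ge K^{20}$ and $LN^{-1/2}=R\Lambda^2\ge K^{10}$, we have $B\sim L/K^3$, $\delta=O(K^{-10})$, $Bh\to\infty$ and $h\sim\eta\delta/K$.

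Let $y_a=\lceil\alpha B\rceil/B+ah$. Partition $(0,1]$ into the cells
\[
J_0=(0,y_0],\qquad J_a=(y_{a-1},y_a]\quad(1\le a\le3K+1),\qquad J_*=(y_{3K+1},1].
\]
For large $\Lambda$, all cell lengths are multiples of $1/B$ and are at least $h$, and $y_{3K+1}-\alpha\le4\eta\delta\le\delta/5$. Let $\mathcal H\subset L^2(0,1)$ consist of the functions that are constant on each cell and have integral zero. Its dimension is $M=3K+2$.

Put $e_a=h^{-1/2}\I_{J_a}$ and $g=\I_{J_0}/|J_0|-\I_{J_*}/|J_*|$. For $u\in\{K+2,\ldots,2K+1\}$, let $x_u$ be the midpoint of $J_u$ and define
\[
t_u=\frac{x_u-\alpha}{\delta},\qquad w_u=\frac{\sqrt K}{8}\sum_{b=1}^K\frac{e_{u-b}-e_{u+b}}{b}.
\]
Then $g,w_u\in\mathcal H$ and $\|w_u\|_2^2\le K$. As $\|g\|_2^2\to1/\{\alpha(1-\alpha)\}$, we have $t_u\|g\|_2\le1/2$ for large $\Lambda$. The classical bound $\sup_x|\sum_{b\le K}b^{-1}\sin bx|\le2$ and Parseval's identity give
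\begin{equation}\label{eq:hilbert}
\frac1K\sum_u\langle w_u,\varphi\rangle^2\le\frac14\|\varphi\|_2^2,\qquad\varphi\in\mathcal H.
\end{equation}
The function $x\mapsto\delta\int_0^xw_u$ vanishes on $[0,y_1]$. On the closure of $J_u$ it equals
\begin{equation}\label{eq:height}
\beta:=\frac{\delta\sqrt{Kh}}{8}\sum_{b=1}^K\frac1b\sim\frac{\sqrt\eta}{40}\,\varepsilon^{-3/4}r.
\end{equation}
Note that $\beta/h=O(K\delta^{1/2}\log K)\to0$ and $\delta^2=o(\beta)$.

\medskip\noindent\emph{Step 2: two members of $\mathcal P$.} Fix a sign $\sigma\in\{+1,-1\}$. Draw $u$ uniformly. Independently, let $(\tau,z)$ equal $(1,1)$, $(1,-1)$ or $(-1,0)$ with probabilities $1/4$, $1/4$ and $1/2$. We call
\[
d=\sigma\tau w_u-zt_ug
\]
a \emph{marked} draw. Since $\E\tau=\E z=\E\tau z=0$, it has mean zero, and its covariance operator $\Gamma$ on $\mathcal H$ does not depend on $\sigma$. By \eqref{eq:hilbert}, $0\le\Gamma\le\mathrm{Id}$.

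Let $\varphi_1,\ldots,\varphi_M$ be an orthonormal eigenbasis of $2\,\mathrm{Id}-\Gamma$, with eigenvalues $\nu_i\in[1,2]$. An \emph{unmarked} draw is $d=\pm\sqrt{M\nu_i}\,\varphi_i$, with uniform sign and uniform index. Its covariance operator is $2\,\mathrm{Id}-\Gamma$, and its law does not depend on $\sigma$. Let $d$ be marked or unmarked with probability $1/2$ each. Then $d$ has mean zero and covariance operator $\mathrm{Id}$.

In all cases $\|d\|_\infty^2\le\|d\|_2^2/h\le CK/h$. With $\lambda=N\delta/B$,
\[
\lambda^2\|d\|_\infty^2=O(K^8N^{3/2}/L^2)=O(K^8/\Lambda^2)\to0.
\]
Lemma~\ref{lem:pair} therefore gives a member of $\mathcal P$ for each $\sigma$; we write $\E_\sigma$ for the corresponding expectation. Each run consists of independent blocks of length $B$. A block is \emph{active} with probability $\theta\sim\varepsilon B/N$, and its entries are then conditionally independent with density $1+\lambda d$. Otherwise it is \emph{stratified}, with a fixed number of entries in each cell. An active block is called marked if its draw $d$ is marked.

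The sample meets $N/B+O(R)\sim N/B$ blocks, and at most $2R$ of them are incompletely observed. Let $E_0$ be the event that none of these blocks is marked. Let $E_1$ be the event that exactly one is active, and that this block is marked and completely observed. Let $E_2=(E_0\cup E_1)^c$. On $E_2$, either two blocks are active or an incomplete block is active. Since $R\theta\to0$,
\begin{equation}\label{eq:events}
\PP(E_1,\ z=1)\to\varepsilon e^{-\varepsilon}/8,\qquad\PP(E_2)\le\varepsilon^2\quad\text{for large }\Lambda.
\end{equation}
Here and below, $u,\tau,z,d$ refer on $E_1$ to the unique active block.

\medskip\noindent\emph{Step 3: the remainder on $E_1$.} Let $\mathcal G$ be generated by the positions and types of the blocks and by all variables used to draw the functions $d$. Given $\mathcal G$, the runs are independent, every output has density at most $2$, and the indicators that two distinct outputs lie in a given interval are nonpositively correlated. Put $\mu(x)=\E[F_N(x)\mid\mathcal G]$ and $Z=F_N-\mu$. Then
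\begin{equation}\label{eq:condvar}
\Var\{Z(x)-Z(x')\mid\mathcal G\}\le2|x-x'|/N.
\end{equation}
We now work conditionally on $\mathcal G$, on the event $E_1$. All estimates are uniform in the conditioning values.

We have $\mu(x)=x+\delta\int_0^xd$. Let $x^*=\alpha+z(x_u-\alpha)$ and $I^*=[x^*-h/2,x^*+h/2]$. If $z=1$, then $\tau=1$ and $I^*$ is the closure of $J_u$. Otherwise $I^*\subset(0,y_1]$. In both cases $I^*\subset[\alpha-\delta,\alpha+\delta]$, and on the latter interval $\int_0^xg=1+O(\delta)$. Hence
\begin{equation}\label{eq:mu}
\begin{aligned}
\mu(\alpha)&=\alpha-(x^*-\alpha)+O(\delta^2),\\
\mu(x)&=x-(x^*-\alpha)+\sigma\beta\,\I(z=1)+O(\delta^2),\qquad x\in I^*.
\end{aligned}
\end{equation}
In particular, $\mu(x^*\pm h/2)=\alpha\pm h/2+o(h)$.

Complete stratified blocks contribute nothing to $Z(y_0)$, so $\Var\{Z(y_0)\mid\mathcal G\}\le(2R+1)B/N^2\le3/(K^3N)$. By \eqref{eq:condvar},
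\[
\Var\{Z(x^*\pm h/2)\mid\mathcal G\}=O\big((K^{-3}+\delta)/N\big)=o(h^2).
\]
Thus $F_N(x^*-h/2)<\alpha\le F_N(x^*+h/2)$, and so $\hat\xi\in I^*$, with conditional probability tending to one.

By \eqref{eq:condvar}, $Z(x^*-h/2)-Z(\alpha)$ has conditional standard deviation $O(N^{-3/4})=o(r)$. Apply Lemma~\ref{lem:chain} with $\gamma=1$ to the contributions of the runs to the increments of $Z/\sqrt{2h/N}$, after rescaling $I^*$ to $[0,1]$. Its hypotheses hold with $a=\sqrt{2hN}/R$, which is at most $\Lambda$ for large $\Lambda$. The oscillation of $Z$ on $I^*$ therefore has conditional $L^2$ norm at most
\[
C\sqrt{h/N}\log(e+\Lambda)=O(K^{-1/2}r)=o(r).
\]
It follows that $Z(\hat\xi)-Z(\alpha)=o_p(r)$. There are almost surely no ties, so $F_N(\hat\xi)=\alpha+O(1/N)$. By \eqref{eq:mu},
\begin{equation}\label{eq:onE1}
\Delta=(\hat\xi-\alpha)-\{F_N(\hat\xi)-F_N(\alpha)\}+O(1/N)=-\sigma\beta\,\I(z=1)+o_p(r)\quad\text{on }E_1.
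\end{equation}

\medskip\noindent\emph{Step 4: expectations.} By \eqref{eq:54}, $\Delta/r$ is uniformly integrable, so we may take expectations in \eqref{eq:onE1}. The quantity $\E_\sigma[\Delta\I(E_0)]$ does not depend on $\sigma$. By H\"older's inequality, \eqref{eq:54} and \eqref{eq:events}, $\E_\sigma[|\Delta|\I(E_2)]\le C\varepsilon^{2/5}r$. Using \eqref{eq:height}, we obtain
\[
\E_{-1}\Delta-\E_{+1}\Delta\ge2\beta\,\PP(E_1,\ z=1)-C\varepsilon^{2/5}r-o(r)\ge\{c\varepsilon^{1/4}-C\varepsilon^{2/5}-o(1)\}r.
\]
Choose $\varepsilon$ so small that $c\varepsilon^{1/4}>2C\varepsilon^{2/5}$. Then there are $\Lambda_0$ and $c'>0$, depending only on $\alpha$, such that for $\Lambda\ge\Lambda_0$ one of the two processes has $|\E\hat\xi-\xi|=|\E\Delta|\ge c'r$. This proves (b), and also the bound on $\E|\Delta|$ in (a) when $\Lambda\ge\Lambda_0$.

If $\Lambda<\Lambda_0$, then $r\le CN^{-3/4}$ and we take independent outputs. Since $N^{3/4}\Delta$ has a nondegenerate limit law \cite{kiefer}, $\E|\Delta|\ge cr$ for large $N$. In either case,
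\[
cr\le\E|\Delta|\le cr/2+\|\Delta\|_{5/4}\,\PP(|\Delta|\ge cr/2)^{1/5},
\]
and \eqref{eq:54} gives the probability bound in (a).
\end{proof}

For $\gamma<1$, the polynomial factor in \eqref{eq:rate} is also necessary, and a simpler example shows this.

\begin{proposition}\label{prop:gamma}
Let $0<\gamma<1$. There are $\kappa$ and $c>0$, depending only on $\alpha$ and $\gamma$, with the following property. Whenever $R\le cN^{\gamma/4}$, some stationary sequence with uniform marginals satisfies Assumption~\ref{a:var} at run-length $L$ and has $\PP(|\Delta|\ge cr)\ge1/8$.
\end{proposition}

\begin{proof}
Let $\Lambda=N^{\gamma/4}/R$ be large. Put $\delta=N^{-1/2}$, $h=\delta\Lambda^{-2/(3-\gamma)}$ and $\beta=h/(2R)$. Then $h^{3-\gamma}=\delta^3R^2$, $R\delta\le1/\Lambda$ and $L\beta\ge\Lambda/2$. For fixed $\kappa$, $\beta$ is comparable to $r$.

Take independent variables $u,V,\zeta$, where $u$ is uniform on $[\alpha+\delta,\alpha+2\delta]$, $V$ is uniform on $(0,1)$, and $\zeta$ equals $\pm1$ with probability $1/(4R)$ each and is $0$ otherwise. Define
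\[
Q(x)=\frac{(h-|x-u|)_+}{2R}-(u-\alpha)\min\Big\{1,\frac{2x}\alpha,\frac{2(1-x)}{1-\alpha}\Big\},\qquad G(x)=x+\zeta RQ(x).
\]
Since $R|Q'|\le1/2+CR\delta<1$, $G$ is an increasing bijection of $[0,1]$, and $\E G(x)=x$. The sequence $X_i=G^{-1}((V+i/L)\bmod1)$ is thus stationary with uniform marginals.

Write $G(I)$ and $Q(I)$ for the increments over an interval $I\subset[0,1]$. Given $G$, the count in $I$ has mean $LG(I)\le2L|I|$ and takes at most two consecutive values, so its conditional variance is at most $2L|I|$. The first term of $Q$ contributes to $Q(I)$ only if $u$ is within $h$ of an endpoint of $I$. Hence
\[
\E Q(I)^2\le C\frac h\delta\frac{\min(h,|I|)^2}{R^2}+C\delta^2|I|^2\le C\delta^2|I|^\gamma,
\]
and $\Var\{LG(I)\}\le L^2R\,\E Q(I)^2\le CL|I|^\gamma$. This verifies Assumption~\ref{a:var}.

With probability at least $1/8$, one run has $\zeta=1$ and all others have $\zeta=0$. Then $|F_N(x)-x-Q(x)|\le1/L$ on $[0,1]$, where $Q$ belongs to the exceptional run. It follows that $F_N(u-\beta/2)\ge\alpha+\beta/4-1/L\ge\alpha$ and $F_N(\alpha)\le2\alpha-u+1/L$. Therefore $\Delta\le-\beta/2+1/L\le-\beta/4$.
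\end{proof}

These results sharpen the comparison between pooling and averaging in \cite{zwx}, which is a comparison of two upper bounds. The bias of $\hat\xi^{(A)}$ equals the bias of the sample quantile of one run. Theorem~\ref{thm:lower}(b) with $R=1$ and Theorem~\ref{thm:main} therefore give, for large $L$ and every $R$,
\[
\sup_{\mathcal P}|\mathrm{Bias}(\hat\xi^{(A)})|\asymp L^{-3/4}\log L,\qquad
\sup_{\mathcal P}|\mathrm{Bias}(\hat\xi)|\le C(RL)^{-3/4}\log(e+L/R^3).
\]
Pooling thus reduces the worst-case bias by a factor of order at least $R^{3/4}$.

We turn to the limit distribution. Let $F^{(j)}$ be the empirical CDF of run $j$, and put
\[
v_L^2=L\,\Var F^{(1)}(\xi),\qquad W_j=L^{1/2}\{F^{(j)}(\xi)-\alpha\}/v_L.
\]

\begin{theorem}\label{thm:clt}
Let Assumptions~\ref{a:var} and~\ref{a:dens} hold with $\gamma,\kappa$ free of $L$. Consider any sequence of pairs $(R,L)$ with $N\to\infty$ and $\inf v_L>0$. If $L=o(R)$, or if $W_1\overset d\to\mathcal N(0,1)$, then
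\begin{equation}\label{eq:clt}
N^{1/2}f(\xi)(\hat\xi-\xi)/v_L\overset d\to\mathcal N(0,1).
\end{equation}
Moreover, there is a fixed member of $\mathcal P$ for which \eqref{eq:clt} holds if and only if $L=o(R)$.
\end{theorem}

\begin{proof}
Since $\psi_\gamma(a)\le C(1+a)^{1/3}$, we have $N^{1/2}r\to0$. By \eqref{eq:prob}, \eqref{eq:clt} is equivalent to $T:=R^{-1/2}\sum_jW_j\overset d\to\mathcal N(0,1)$.

If $L=o(R)$, then $|W_j|/\sqrt R\le\sqrt{L/R}/v_L\to0$, so Lindeberg's condition holds. If $W_1\overset d\to\mathcal N(0,1)$, then $\E W_1^2=1$ makes $W_1^2$ uniformly integrable. Lindeberg's condition then holds along subsequences with $R\to\infty$, and the conclusion is immediate along subsequences with $R$ constant.

For the last claim we use the random rotation $X_i=(U+iV)\bmod1$, with $U,V$ independent and uniform. This is a standard member of $\mathcal P$; see Janson \cite{janson} for examples of this kind. Here $v_L^2=\alpha(1-\alpha)$. On the event $\{U<\alpha/2,\ V<\alpha/(2L)\}$ all $L$ outputs are below $\alpha$, so $W_1=w_L:=\{L(1-\alpha)/\alpha\}^{1/2}$. Thus
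\begin{equation}\label{eq:notUI}
\E[W_1^2\,\I(W_1\ge w_L)]\ge\alpha(1-\alpha)/4.
\end{equation}
Suppose $L/R\not\to0$. Pass to a subsequence on which $R\le CL$ and either $R\to\infty$ or $R$ is constant. In the first case \eqref{eq:notUI} violates Lindeberg's condition, which is necessary by Feller's theorem. In the second case, $T\overset d\to\mathcal N(0,1)$ would make $T^2$ uniformly integrable. The same would then hold for $W_1^2$, because $W_1=\sqrt R\,\E(T\mid W_1)$, and this contradicts \eqref{eq:notUI}.
\end{proof}

The bounds so far hold in mean and in probability. The next theorem gives almost sure rates on the fixed infinite array $\{X_{ji}\}$.

\begin{theorem}\label{thm:as}
Let Assumption~\ref{a:dens} hold, together with one of the following conditions.
\begin{enumerate}
\item[(a)] There are $q>2$ and $C$ such that, for $k\in\{2,q\}$, all $m\ge1$ and all intervals $I$,
\[
\E\Big|\sum_{i=1}^m\{\I(X_{1i}\in I)-F(I)\}\Big|^k\le C\{(mF(I))^{k/2}+mF(I)\}.
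\]
In this case put $\ell_N=(\log N)^{2/q+\varepsilon}$, with any $\varepsilon>0$.
\item[(b)] The strong mixing coefficients decay geometrically and $\sum_k\rho_k<\infty$. In this case put $\ell_N=(\log\log N)^{1/2}$.
\end{enumerate}
Then almost surely, uniformly over all pairs $(R,L)$ as $N=RL\to\infty$,
\[
\omega(N^{-1/2}\log N)=O\big(N^{-3/4}\ell_N(\log N)^{1/2}\big),\qquad\Delta=O\big(N^{-3/4}\ell_N^{3/2}\big).
\]
\end{theorem}

\begin{proof}
Group the pairs according to $2^{a-1}<R\le2^a$ and $2^{b-1}<L\le2^b$, with integers $a,b\ge0$. Put $s=a+b$ and $M=2^s$, so that $M/4<N\le M$. We check the hypothesis of Lemma~\ref{lem:box} for large $s$, using its notation. In case (a), Rosenthal's inequality across runs gives it with constant $A_1,A_2$.

In case (b) we use \cite[Theorem 2]{mpr}. It states that if $Y_1,Y_2,\ldots$ are centered, bounded by $1$ and geometrically strongly mixing, but not necessarily stationary, then for $m\ge2$,
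\[
\PP\Big(\Big|\sum_{i\le m}Y_i\Big|\ge x\Big)\le2\exp\Big(-\frac{cx^2}{mv^2+1+x\log^2m}\Big).
\]
Here $v^2=\sup_i\{\Var Y_i+2\sum_{k>i}|\mathrm{Cov}(Y_i,Y_k)|\}$, and $c$ depends only on the mixing rate. List the rows of a rectangle $E$ one after another. By independence of the rows, this does not increase the mixing coefficients, and $v^2\le CF(I)$. Integrating the tail bound gives $\|S(E,I)\|_q\le C(\sqrt{qW}+qs^2)$ for all $q\ge2$, where $W=|E|F(I)$. The hypothesis thus holds with $q=3\log s$, $A_1=C\sqrt q$ and $A_2=Cqs^2M^{1/q}$.

Apply the lemma to $J=(-\infty,\xi]$ and to $J=[\xi-t,\xi+t]$. Here $t$ is either $2M^{-1/2}\log M$ or $T\ell_MM^{-1/2}$, with $T$ a fixed positive integer. In each case $cM^{1/2}\le V\le M$, so the bound \eqref{eq:box} is at most $CA_1V^{1/2}$ for large $s$. By Markov's inequality, the corresponding maximum exceeds $C\ell_MV^{1/2}$ with probability at most $s^{-2-q\varepsilon}$ in case (a), and at most $e^{-q}=s^{-3}$ in case (b).

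There are $s+1$ groups for each $s$, so the Borel--Cantelli lemma applies. Almost surely, for each of these choices of $t$ and all but finitely many $(R,L)$,
\[
|F_N(\xi)-\alpha|\le C\ell_MM^{-1/2},\qquad\omega(t)\le C\ell_M(t/M)^{1/2}.
\]
The first choice of $t$ gives the oscillation bound. For the second choice, $\omega(t)=o(t)$. Hence, if $T$ is large enough, eventually $F_N(\xi-t/2)<\alpha<F_N(\xi+t/2)$. Then $|\hat\xi-\xi|<t$, and \eqref{eq:invert} gives the bound on $\Delta$.
\end{proof}

Exponential $\phi$-mixing implies condition (b). When $R=o(L)$, both bounds are then $o(N^{-3/4}\log L)$, so both assertions of \cite[Theorem 1]{zwx} are strictly improved. The order $(\log\log N/N)^{3/4}$ cannot be lowered, by Kiefer's law for independent data. For a single mixing path, rates of Kiefer's type go back to Babu and Singh \cite{babu}. Condition (a) holds with $q=4$ for every 4-wise independent sequence.

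\section{Examples}

We verify the assumptions for the two models simulated in \cite{zwx}. Neither is $\phi$-mixing, since for every lag $k$ we have $\PP(|X_k|\le1\mid X_0>x)\to0$ as $x\to\infty$.

\medskip\noindent\textbf{Example 1: AR(1).} Let $X_i=\phi X_{i-1}+\varepsilon_i$, with $0<|\phi|<1$ and independent standard normal innovations. The maximal correlation of $X_0$ and $X_k$ is $|\phi|^k$. Assumption~\ref{a:var} therefore holds with $\gamma=1$ and $\kappa=(1+|\phi|)/(1-|\phi|)$.

\medskip\noindent\textbf{Example 2: M/M/1 Queue.} Let the arrival rate be $\lambda$ and the service rate $\mu>\lambda$. The successive times in system form a Markov chain with stationary density $\pi(x)=(\mu-\lambda)e^{-(\mu-\lambda)x}$ and transition density
\[
p(x,y)=\frac{\mu}{\lambda+\mu}e^{-\lambda x-\mu y}\big\{\mu+\lambda e^{(\lambda+\mu)\min(x,y)}\big\}.
\]
The product $\pi(x)p(x,y)$ is symmetric, so the chain is reversible. It is geometrically ergodic, with drift function $e^{\theta x}$ for small $\theta>0$. It therefore has an $L^2$ spectral gap \cite{roberts}, and Assumption~\ref{a:var} holds with $\gamma=1$ and $\kappa$ free of $L$.

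\medskip
In both examples Assumptions~\ref{a:dens} and~\ref{a:tail} hold. By the Markov property, the geometric decay of the maximal correlation also gives geometric strong mixing. Theorems~\ref{thm:main} and~\ref{thm:as}(b) thus apply for any number of processors.

\section{Discussion}

When only the pairwise dependence within a run is controlled, the number of processors has two thresholds. At $R\asymp L^{1/3}$ the worst-case Bahadur remainder reaches the order $N^{-3/4}$ of independent data. Beyond $R\asymp L$, asymptotic normality holds automatically. Both thresholds are attained by stationary pairwise independent outputs.

The lower bounds in Theorem~\ref{thm:lower} and Proposition~\ref{prop:gamma} are worst-case statements, and the extremal processes depend on $R$ and $L$. A particular model may have a much smaller bias. We have not determined the worst-case bias when $R\gg L^{1/3}$, or the worst-case remainder for $\gamma<1$ when $R\gg N^{\gamma/4}$. Finally, as in \cite{zwx}, all runs start in steady state. Pooling does not reduce a bias caused by a common initial state, so the warm-up period needs a separate analysis.

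\appendix
\section{Auxiliary Lemmas}

The first lemma uses the Rademacher--Menshov argument \cite{kashin} at coarse scales and a one-sided exponential bound of Bennett's type \cite{bennett} at fine scales. The increments may have heavy upper tails, so we chain only their lower tails. For $I=(s,t]$ we write $Z(I)=Z(t)-Z(s)$.

\begin{lemma}\label{lem:chain}
Let $Z_1,\ldots,Z_R$ be independent, centered, right-continuous processes on $[0,1]$ with $Z_j(0)=0$, and let $Z=\sum_jZ_j$. Suppose that, for some $\gamma\in(0,1]$ and $a\ge0$, and for all $j$ and all $I=(s,t]\subset(0,1]$,
\[
\Var Z(I)\le|I|^\gamma,\qquad Z_j(I)\ge-a|I|.
\]
Then $\|\sup_t|Z(t)|\|_2\le C\psi_\gamma(a)$, where $C$ depends only on $\gamma$.
\end{lemma}

\begin{proof}
Let $M_k$ be the maximum of $(-Z(I))_+$ over the $2^k$ dyadic intervals of length $2^{-k}$. For dyadic $t$, each of $(0,t]$ and $(t,1]$ is a disjoint union of dyadic intervals, with at most one of each length. Hence $-Z(t)\le\sum_kM_k$ and $Z(t)=Z(1)-Z((t,1])\le Z(1)+\sum_kM_k$. By right-continuity,
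\begin{equation}\label{eq:chain}
\Big\|\sup_t|Z(t)|\Big\|_2\le1+\sum_{k\ge0}\|M_k\|_2.
\end{equation}
Put $v_k=2^{-k\gamma}$, $b_k=a2^{-k}$ and $A_k=2^{k(1-\gamma)/2}$. Summing second moments gives $\|M_k\|_2\le(2^kv_k)^{1/2}=A_k$.

For a second bound, fix a dyadic $I$ of length $2^{-k}$. Then $S=-Z(I)$ is a sum of independent centered variables, each at most $b_k$. Let $\lambda=1/\max(b_k,v_k^{1/2})$. Since $e^y\le1+y+y^2$ for $y\le1$,
\[
\E[e^{\lambda S}-1-\lambda S]\le e^{\lambda^2v_k}-1\le2\lambda^2v_k.
\]
Take $q=4/\gamma$. As $y_+^q\le C(e^y-1-y)$ for all real $y$, we get $\E S_+^q\le Cv_k\lambda^{2-q}$. Summing over $I$ gives
\[
\|M_k\|_2\le\|M_k\|_q\le CA_k^{\gamma/2}\max(b_k,v_k^{1/2})^{1-\gamma/2}\le C\big(A_k^{\gamma/2}b_k^{1-\gamma/2}+2^{-k\gamma/4}\big).
\]
Let $k_0$ be the least $k\ge0$ with $b_k\le A_k$. Then $2^{k_0}\le2(1+a)^{2/(3-\gamma)}$, and $A_k^{\gamma/2}b_k^{1-\gamma/2}\le A_{k_0}2^{-(k-k_0)/4}$ for $k\ge k_0$. Using the first bound for $k\le k_0$ and the second for $k>k_0$, we find that the right side of \eqref{eq:chain} is at most $C\sum_{k\le k_0}A_k\le C\psi_\gamma(a)$.
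\end{proof}

The next lemma cancels the positive dependence caused by a random density against the negative dependence caused by stratification.

\begin{lemma}\label{lem:pair}
Let $B\ge2$, and partition $(0,1]$ into intervals $J$ whose lengths are positive multiples of $1/B$. Let $\mathcal H$ be the space of functions that are constant on each $J$ and have integral zero. Let $d$ be a random element of $\mathcal H$ with mean zero and identity covariance operator, and suppose that $\lambda\|d\|_\infty\le1$ for a constant $\lambda>0$. Define $\theta$ by $\theta/(1-\theta)=1/\{\lambda^2(B-1)\}$.

Generate a block of $B$ entries as follows. With probability $\theta$, draw $d$ and then $B$ independent points with density $1+\lambda d$. Otherwise draw $B|J|$ independent uniform points in each $J$, and list all points in uniformly random order. Concatenate independent blocks, and shift the time index by an independent uniform element of $\{0,\ldots,B-1\}$.

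The resulting sequence belongs to $\mathcal P$. In a block of the second kind, the entries are uniform, and the indicators that two distinct entries lie in a given interval are nonpositively correlated.
\end{lemma}

\begin{proof}
The orthogonal projection onto $\mathcal H$ has kernel
\[
\Pi(x,y)=\sum_J\frac{\I_J(x)\I_J(y)}{|J|}-1,
\]
and $\E[d(x)d(y)]=\Pi(x,y)$. Two distinct entries of a block of the first kind therefore have joint density $1+\lambda^2\Pi$.

In a block of the second kind, the joint density is $(B-1/|J|)/(B-1)$ on $J\times J$ and $B/(B-1)$ elsewhere. This equals $1-\Pi/(B-1)$. Since $\Pi$ is positive semidefinite and annihilates constants, the last assertion follows.

By the choice of $\theta$, the mixture of the two joint densities equals $1$. Hence, given the shift, any two entries of the sequence are independent and uniform. The uniform shift makes the sequence strictly stationary.
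\end{proof}

The last lemma is a dyadic maximal inequality of the type studied by M\'oricz \cite{moricz}. For a rectangle $E$ of indices, let $S(E,I)=\sum_{(j,i)\in E}\{\I(X_{ji}\in I)-F(I)\}$, and write $E_{R,L}=\{1,\ldots,R\}\times\{1,\ldots,L\}$.

\begin{lemma}\label{lem:box}
Let $a,b\ge0$ be integers, $s=a+b$, $M=2^s$ and $q>2$. Suppose that
\[
\|S(E,I)\|_q\le A_1W^{1/2}+A_2W^{1/q},\qquad W=|E|F(I),
\]
for all rectangles $E\subset E_{2^a,2^b}$ and all intervals $I$ with $F(I)\ge1/M$. Let $J$ be an interval with $V:=MF(J)\ge1$. Then
\begin{equation}\label{eq:box}
\Big\|\max_{R\le2^a,\,L\le2^b}|S(E_{R,L},J)|\Big\|_q\le\frac{A_1V^{1/2}}{(1-2^{1/q-1/2})^3}+A_2(s+1)^3V^{1/q}+2.
\end{equation}
If $F$ has no atoms in $J$, the same bound holds with $|S(E_{R,L},J)|$ replaced by $\sup_x|S(E_{R,L},J\cap(-\infty,x])|$.
\end{lemma}

\begin{proof}
We prove the second statement; for the first, omit the subdivision of $J$. Split $J$ into $2^m$ intervals of equal probability in $[1/M,2/M)$, so that $m\le s$. By monotonicity of the counts, restricting $x$ to the division points changes the supremum by at most $2$.

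Expand $R$, $L$ and the index of the division point in binary. This writes $E_{R,L}\times(J\cap(-\infty,x])$ as a disjoint union of dyadic boxes, with at most one box for each triple of levels $(k_1,k_2,k_3)\in[0,a]\times[0,b]\times[0,m]$. If $k=k_1+k_2+k_3$, there are $2^k$ boxes with these levels, and each has $W=2^{-k}V$. The maximum of $|S|$ over them has $L^q$ norm at most
\[
2^{k/q}\big\{A_1(2^{-k}V)^{1/2}+A_2(2^{-k}V)^{1/q}\big\}=A_1V^{1/2}2^{k(1/q-1/2)}+A_2V^{1/q}.
\]
Summing over the triples gives \eqref{eq:box}.
\end{proof}

\end{document}
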